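# Critical Injection Rates of AND/OR Task Dependencies

Claude

*Autonomous unpublished manuscript*

## Abstract

In this work, we study adversarially injected jobs whose tasks have AND/OR dependencies, unit processing times and no activation delays. The *critical rate* of a collection of dependency patterns is the injection rate up to which every finite system running those jobs is stable under every work-conserving policy. We determine this rate within an absolute constant factor for every finite collection. An infinite collection has a positive critical rate if and only if its patterns satisfy a common Hardy-type inequality. We also obtain the exact rate for two-stage jobs, and show that for chains of $d$ tasks it is asymptotic to $\pi/(2d)$. This improves the classical stability bound $1/d$ of Adversarial Queuing Theory, and the constant $\pi/2$ is optimal.

## 1 Introduction

In the Adversarial Job Queueing (AJQ) model of Cholvi, Echagüe, Fernández Anta and Thraves Caro [3], each job carries a feasibility function that says when its tasks may start. A task may need all the results of a set of tasks, like a reducer in MapReduce, or any one of them, as in redundant execution.

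It is observed in [3] that this function can decide stability by itself. Independent tasks are stable at every rate up to $1$, whereas long chains can be unstable at arbitrarily small rates. We ask what happens for all the other feasibility functions. Suppose that an operator knows the dependency patterns of its jobs, but controls neither the placement of the tasks nor the local schedulers. *How much load do these patterns allow?* To isolate the effect of the dependencies, we assume throughout that processing times are $1$ and activation delays are $0$.

### 1.1 Related Work

Instability without overload goes back to Lu and Kumar [10] and Rybko and Stolyar [13]. Their mechanism, in which one busy period holds back the work that creates the next, also underlies our constructions.

For chains, our question belongs to Adversarial Queuing Theory (AQT) [2]. If paths have at most $d$ links, every work-conserving policy is stable for $r\le 1/(d+1)$ [9], and indeed for $r<1/d$ [5]. The examples in [2] are unstable at rates $O(1/d)$. Bennett et al. [1] showed that above $1/(d-1)$ no delay bound holds uniformly over all networks, and on this basis $1/d$ is described in [4] as asymptotically optimal. We show that the threshold for the stability of each finite network is asymptotically larger by the factor $\pi/2$. There is no conflict with [1], because our delay bounds depend on the number of servers.

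Stochastic work on dependent tasks includes stabilizing policies for task graphs [11] and stability conditions for fork-join systems that cancel redundant tasks [8]. We know of no earlier determination of the worst-case rate of a general dependency pattern.

### 1.2 Our Work

A pattern defines a map from the times that tasks spend at their servers to the times at which they become feasible. We show that this map governs the critical rate $r^*$.

- For every finite catalog of patterns, $\Gamma\le r^*\le 352\,\Gamma$, where $\Gamma$ is a max–min expression involving one job at a time (Theorem 1).
- An infinite class has $r^*>0$ exactly when its maps are uniformly bounded in some $\ell_q$ norm (Theorem 2).
- For two-stage jobs, $r^*=\max\{1/2,\ 2/(1+\sqrt{1+4\rho})\}$, where $\rho$ is the largest possible ratio of blocked to active tasks in a job (Theorem 3).
- For chains of at most $d$ tasks, we determine $1/r^*$ within an additive error of $1$ (Theorem 4).
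- Two patterns, each with critical rate at least $1/2$, can together have an arbitrarily small critical rate (Proposition 3).

The policies in our unstable systems are built for the purpose. We make no instability claim about a particular policy such as FIFO.

## 2 Model

**Jobs.** A *pattern* $f$ assigns to each task $i\in\{1,\dots,l\}$ a family $f(i)$ of sets of tasks. Task $i$ is *blocked* until all tasks of some set in $f(i)$ are completed. It then becomes *feasible*, and is *active* until it is completed. It is *initial* if $\emptyset\in f(i)$. As in [3], patterns are *doable*, meaning that all their tasks can be completed, and all tasks must be executed.

A *catalog* $F$ is a finite set of patterns. We assume that at least one of them has a non-initial task, since otherwise every rate up to $1$ is stable [3]. We write $L$ for the largest number of tasks in a pattern.

**Systems.** An *$F$-system* has $n<\infty$ servers and starts empty. An adversary injects jobs with patterns in $F$ and assigns each task to a server. For every time interval $I$ and every server, the jobs injected during $I$ contain at most $r|I|+b$ tasks for that server. Servers execute one task at a time without preemption, and never idle while they have an active task. The system is *stable* if its queues are bounded over time.

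**Definition 1.** The *critical rate* $r^*(F)$ is the supremum of the $r\le1$ such that every $F$-system of rate $r$ is stable, whatever $n$, $b$ and the work-conserving policy.

**Profiles.** A *profile* consists of a pattern in $F$ and a vector $a\ge0$ of *sojourn times*. Inject the job at time $0$, and let each task $i$ complete $a_i$ time units after it becomes feasible. Let $\beta_i(a)$ be the time at which it becomes feasible, and $c_i(a)=\beta_i(a)+a_i$ its completion time. These times are obtained by iterating

$$\beta_i=\min_{A\in f(i)}\max_{j\in A}(\beta_j+a_j),\qquad \max\emptyset=0,$$

$l$ times, starting from $+\infty$. Hence $\beta$ and $c$ are continuous, monotone and positively homogeneous, and

$$c_i(a)+1\le c_i(a+\mathbf 1)\le c_i(a)+L. \tag{1}$$

The number $c_i(\mathbf 1)$ is the *layer* of task $i$. We write $\lambda\ge2$ for the largest layer in $F$.

We will use *time changes*. If $\varphi$ is nondecreasing and $\varphi(0)=0$, the profile $a_i'=\varphi(c_i)-\varphi(\beta_i)$ has feasibility times $\varphi(\beta_i)$ and completion times $\varphi(c_i)$. Indeed, $\varphi$ commutes with minima and maxima, and the tasks can be released in the same order as before.

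**Leverage and norms.** A *cut* $(X,Y)$ consists of the active tasks $X\ne\emptyset$ and the blocked tasks $Y$ at some moment of some execution of a job. The *leverage* $\rho$ of $F$ is the largest value of $|Y|/|X|$. For $1\le q\le\infty$, let $\kappa_q$ be the least constant such that all profiles satisfy

$$\|\beta(a)\|_q\le\kappa_q\|a\|_q. \tag{2}$$

For a chain, $\beta$ is the sequence of partial sums of $a$, so (2) is an inequality of Hardy type. Monotonicity gives $\kappa_\infty=\lambda-1$. Integrating $|Y|\le\rho|X|$ over time gives $\kappa_1\le\rho$.

**The parameter $\Gamma$.** If $a_i>0$, the *stretch* of task $i$ is $z_i=c_i(a)/a_i\ge1$.

**Definition 2.** Let

$$\Gamma(F)=\sup_{q,\,g}\ \inf_{a\ne0}\ \frac{\sum_{i:a_i>0} a_i^q\,g(z_i)}{\sum_i a_i^q}, \tag{3}$$

where $q>0$, the function $g$ is a nonincreasing probability density on $[0,\infty)$, and $a$ ranges over the profiles of $F$.

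Every such density satisfies $g(z)\le1/z$. For $1\le q<\infty$, the tasks of stretch greater than $2(1+\kappa_q)$ carry at most half of $\sum a_i^q$, since $\|c\|_q\le(1+\kappa_q)\|a\|_q$. The uniform density on $[0,2(1+\kappa_q)]$ therefore gives $\Gamma\ge1/(4(1+\kappa_q))$. Taking $q=1$, and letting $q\to\infty$, we obtain

$$\Gamma\ge\frac1{4(1+\rho)},\qquad \Gamma\ge\frac1{4\lambda}. \tag{4}$$

## 3 Stability Under Every Policy

Fix a system and a time $T$. Stop the injections at $T$ and finish the remaining work in any work-conserving way. A *busy period* of this finite execution is a maximal interval during which a server works. A busy period of length $w$ serves $w$ tasks, and contains both the activation and the completion of each of them.

Let $M$ be the largest length of a busy period. No queue exceeds $M$, so it suffices to bound $M$ independently of $T$. All sojourn times are at most $M$. Thus the tasks of a busy period ending at $E$ were injected in $[E-\lambda M,E]$. In particular $M\le r\lambda M+b$, which gives

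$$r^*\ge1/\lambda. \tag{5}$$

This is the argument of [5, 9]. To improve on it, we sum over all busy periods.

**Lemma 1.** *Suppose that there are constants $q>0$, $0<\varepsilon<1$ and $C$, independent of $T$, for which the tasks can be given numbers $x,y\ge0$ such that:*

1. *in each job, the sum of $x$ is at most the sum of $y$;*
2. *in each busy period $B$, of length $w$, the sums $x(B)$ and $y(B)$ satisfy*
$$x(B)\ge\varepsilon w^{q+1}-Cw^q,\qquad y(B)\le(1-\varepsilon)x(B)+Cw^q.$$

*Then the system is stable.*

*Proof.* Let $E_B$ and $w_B$ be the end and the length of $B$, and let $E_0$ be the end of a longest busy period. Define $\delta>0$ by $e^{2\delta\lambda}(1-\varepsilon)=1-\varepsilon/2$, and put $\omega(t)=e^{-\delta|t-E_0|/M}$.

Multiply the inequality of each job by the value of $\omega$ at its injection time, and add. For a task in $B$, this value is within a factor $e^{\delta\lambda}$ of $\omega(E_B)$. Hence

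$$\sum_B\omega(E_B)x(B)\le e^{2\delta\lambda}\sum_B\omega(E_B)y(B).$$

By the second hypothesis, there is a constant $C_1>0$, independent of $T$, with

$$\sum_B\omega(E_B)\left(w_B^{q+1}-C_1w_B^q\right)\le0.$$

Each bracket is at least $-C_1^{q+1}$. The ends of the busy periods of one server are at least $1$ apart, so $\sum_B\omega(E_B)\le2n(1+M/\delta)$. Isolating the longest period gives

$$M^{q+1}-C_1M^q\le2nC_1^{q+1}(1+M/\delta).$$

Since $q>0$, this bounds $M$. ∎

**Proposition 1.** $r^*\ge\Gamma$.

*Proof.* Let $r<\gamma<\Gamma$, and choose $q$ and $g$ for which the infimum in (3) is at least $\gamma$. For each job, consider the profile that gives each task the length of its *whole busy period*. Let $z$ denote stretches in this profile. To a task in a busy period of length $w$, give $x=\gamma w^q$ and $y=w^qg(z)$. The first hypothesis of Lemma 1 holds by (3).

Let $B$ have length $w$ and end $E$. By monotonicity of $\beta$, a task of $B$ injected at time $t$ has $z\ge(E-t)/w$. The $k$-th most recently injected task of $B$ has $E-t\ge(k-b)/r$. Therefore

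$$\sum_{\text{tasks of }B} g(z)\le b+1+\sum_{k>b+1}g\!\left(\frac{k-b}{rw}\right)\le b+1+rw.$$

Thus $x(B)=\gamma w^{q+1}$ and $y(B)\le rw^{q+1}+(b+1)w^q$, and Lemma 1 applies. ∎

The next bound will give the sharp constant for chains.

**Proposition 2.** $r^*\ge1/(1+\kappa_q)$ *for every* $1\le q\le\infty$.

*Proof.* The case $q=\infty$ is (5), so let $q<\infty$ and $\kappa_qr<1-r$. Here $a$ and $\beta$ denote the actual sojourn time and blocked time of a task.

Consider a busy period $[S,S+w]$, and let $m$ of its tasks have been injected before $S$. Then $(1-r)w-b\le m\le w$. The $k$-th most recent of these $m$ tasks has $\beta\ge(k-b)/r$. Summing over the busy period,

$$\sum\beta^q\ge\frac{m^{q+1}}{(q+1)r^q}-O(w^q). \tag{6}$$

At time $S+t$, the number $Q(t)$ of active tasks at the server satisfies

$$Q(t)\le m-(1-r)t+b+1. \tag{7}$$

A task active from $S+v$ to $S+u$ has $a^q\le u^q-v^q$. Consequently

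$$\sum a^q\le\int_0^w qt^{q-1}Q(t)\,dt\le\frac{m^{q+1}}{(q+1)(1-r)^q}+(b+1)w^q.$$

Lemma 1 now applies with $x=\beta^q$ and $y=\kappa_q^qa^q$. ∎

## 4 Instability

We first reduce the construction of an unstable system to the design of one random job. We then design such a job whenever $\Gamma$ is small.

### 4.1 From Plans to Unstable Systems

Let $W$ be a finite nonempty set of positive rationals. An *itinerary* is a profile $a$, possibly zero, in which some tasks are *placed*. Unplaced tasks have $a_i=0$. A placed task has a *length* $w_i\in W$ and a *service position* $u_i\in[a_i,w_i]$. Its *injection position* is $u_i-c_i(a)$. Both positions are to be read as times measured from the start of a busy period of length $w_i$.

The *intensity* of a finite random family of points is the density of its expected counting measure.

**Definition 3.** A *plan of rate $r$* is a random itinerary such that, for each $w\in W$ and some $m_w>0$, the placed tasks of length $w$ satisfy two conditions:

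1. their service positions have intensity $m_w$ on $[0,w]$;
2. their injection positions have intensity at most $rm_w$ on $\mathbb R$.

**Lemma 2.** *If a plan of rate $r$ exists, there is an unstable $F$-system of every rate $r'\in(r,1]$. All its events occur at integer times, and the tasks of each job use distinct servers.*

*Proof.* Fix a rational $r''\in(r,r')$. Rescale the plan so that every $w\in W$ is an even integer with $r+4L/w\le r''$.

**Rounding.** Take an independent uniform $\xi\in[0,1)$ and apply the time change $t\mapsto\lfloor\xi+t\rfloor$. Replace $u_i$ by

$$u_i'=\lfloor\xi+c_i\rfloor-\lfloor\xi+c_i-u_i\rfloor.$$

This is at least the new sojourn time. Given the original itinerary, $u_i'$ is distributed as $\lfloor\xi+u_i\rfloor$. For length $w$, each service position $1,\dots,w-1$ therefore has mass $m_w$, while $0$ and $w$ have mass $m_w/2$. The new injection position is $-\lfloor\xi+c_i-u_i\rfloor$, so each integer has injection mass at most $rm_w$.

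**Repairing the endpoints.** For each $w$, add itineraries of total mass $m_w$, using a pattern with at least two layers. Choose $D$ uniformly in $\{0,\dots,w/2\}$. Give all initial tasks sojourn $D$, length $w$, and independent uniform service positions in $\{w/2,\dots,w\}$. Place one task of layer two, with sojourn $0$ and length $w$, at position $0$ or $w$ according to a fair coin. Leave the other tasks unplaced.

All completion times in these itineraries equal $D$. Thus every injection mass grows by at most $2Lm_w/w$, and the service masses now lie between $m_w$ and $N_w:=(1+2L/w)m_w$. Raise them all to $N_w$ using itineraries with $a=0$ and one placed task. The injection masses are then at most $r''N_w$.

There are finitely many itineraries. The conditions that all service masses of length $w$ equal a common $N_w$, and that all injection masses are at most $r''N_w$, are homogeneous and linear with rational coefficients. We may therefore take the masses of the itineraries, and the $N_w$, to be positive integers. Regard the masses as multiplicities. Let $H$ be an integer bounding all lengths and completion times.

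**Timing.** Divide time into *frames* $[T_t,T_{t+1})$, $t\ge1$, where $T_1=0$ and $T_{t+1}=T_t+t+L$. For each itinerary, counted with multiplicity, inject one job at each time $T_t+j$ with $0\le j<t$.

By (1), we can write $c_i((L+1)a+\mathbf 1)=(L+1)c_i(a)+k_i$ with $1\le k_i\le L$. Apply to this profile the time change

$$(L+1)p+k\longmapsto T_{t+p}-T_t+k\qquad(0\le k\le L).$$

We obtain a valid timing of the job, in which task $i$ becomes active at $T_{t+\beta_i(a)}+j+k_i-1$ and completes at $T_{t+c_i(a)}+j+k_i$. It is served during the last unit step of this interval, which lies in frame $t+c_i(a)$. If $a_i=0$, it does not wait.

**Servers for placed tasks.** Call the $t$ copies of a placed task injected in frame $t$ a *stream*. For $t\le0$ we use empty streams. For each $w$, create $2H+1$ groups of $N_w$ servers. Send a stream of length $w$ to group $s\bmod(2H+1)$, where $s=t+c_i(a)-u_i$.

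The streams with given $w$ and $s$ have the following properties.

- Exactly $N_w$ of them are served in each of the frames $s,\dots,s+w$.
- None is active before frame $s$, because $a_i\le u_i$.
- They are injected in frames $s-H,\dots,s+H$, at most $r''N_w$ of them in each frame.

Different values of $s$ sent to one group thus involve disjoint sets of frames.

Number the streams served by a group in a frame. At step $\tau$, stream $\nu$ owns server $\nu+\tau\bmod N_w$ of the group, and its task due at that step is assigned to that server. Each stream leaves at most $H+L$ of its steps unused. At each unused step, inject a *filler* job with an initial task on the owned server. Serve each task of the filler as soon as it is feasible, and treat its other tasks as unplaced. The whole group then works throughout frames $s,\dots,s+w$, so no task waits at an idle server.

A stream sends every $N_w$-th task to a given server. Within a frame, that server therefore receives injections at rate at most $r''$, up to a bounded additive term that includes the fillers. An interval $I$ meets $O(1+\sqrt{|I|})$ frames. Its load is thus at most $r'|I|+b$ for a suitable constant $b$.

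**Servers for unplaced tasks.** A bounded number of these tasks is injected, and a bounded number is served, at each step. Join two of them if they are served at the same step or injected within $1/r'$ of each other. This graph has bounded degree, so it has a proper coloring with finitely many colors. Use one new server per color. These servers satisfy the rate bound, and no task waits at them.

**Conclusion.** The schedule is work conserving. It is produced by the policy that follows it as long as the injections are the prescribed ones, and otherwise uses FIFO. An itinerary from the repair step with $D\ge1$ leaves $t$ tasks waiting in one group at the end of frame $t$. Hence the system is unstable.

Finally, take $L+1$ copies of the system, indexed modulo $L+1$. Move task $i$ of every job in copy $k$ to copy $k+i$ of its server. Each server sees the same schedule as before, and the tasks of a job now use distinct servers. ∎

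### 4.2 Balancing the Time Scales

Tasks of large stretch can fill a busy period at a low injection rate. They may, however, owe their stretch to waiting at a quite different time scale. We must therefore combine profiles so that every scale has enough such tasks.

In this subsection $K\ge2$ is a power of two. A nonzero profile is *dyadic* if its positive entries are integer powers of two. A task with $a_i>0$ is *old* if $z_i>K$, and *young* otherwise.

Draw one uniform $s\in(0,1]$ for the profile, and assign *levels* and *ranks* as follows.

- An old task has level $a_i$.
- If $s>1/K$, a young task has rank $z_i$, and its level is the least power of two that is at least $sa_i$.
- If $s\le1/K$, a young task has rank $1$ and level $a_i/K$.

Let $O_j$ be the expected number of old tasks of level $2^j$. For $y\in\{1,\dots,K\}$, let $G_{j,y}$ be the expected number of young tasks of level $2^j$ and rank at most $y$. If the profile is random, $s$ is independent of it and the expectations include its choice.

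**Lemma 3.** *If $K\Gamma<1/8$, there is a random dyadic profile, taking finitely many values, such that*

$$G_{j,y}\le\frac yK\,O_j\qquad\text{for all }j\text{ and }y. \tag{8}$$

*Proof.* Associate with each dyadic profile $a$ a vector $P^a(x)$ of $K$ Laurent polynomials,

$$P_y^a(x)=\sum_j\left(\frac{O_j}K-\frac{G_{j,y}}y\right)x^j.$$

Doubling $a$ multiplies $P^a$ by $x$. We need a convex combination of these vectors whose coefficients are all nonnegative. We first obtain positivity at each value of $x$ separately. By (4), we have $\rho>K$ and $\lambda>2K$.

**Case $0\le x\le1$.** Take a cut $(X,Y)$ attaining $\rho$. Give sojourn $K$ to $X$, sojourn $1$ to $Y$, and $0$ to the other tasks. The tasks of $Y$ are old and have level $1$. Those of $X$ are young and have level at least $1$. Each $P_y^a$ is therefore a polynomial, and it is at least $|Y|/K-|X|>0$ on $[0,1]$. Call this the *bottom* profile.

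**Case of large $x$.** Give sojourn $2$ to one task of layer $\lambda$, and sojourn $1$ to the other tasks of its pattern. That task has stretch at least $(\lambda+1)/2>K$, and all other tasks have level at most $1$. Every $P_y^a$ has leading term $x/K$. Call this the *top* profile.

**Case of a fixed $x>1$.** Put $q=\log_2x$. Suppose that no nonnegative combination of the vectors $P^a(x)$ has all its entries positive. Separating their cone from the open positive orthant gives a probability vector $(p_y)$ with $\sum_yp_yP_y^a(x)\le0$ for every dyadic $a$.

Let $g_0(z)=\sum_yp_y\mathbf 1[z\le y]/y$, which is a nonincreasing density. The level of task $i$ never exceeds $a_i$, and $s\le1/K$ has probability $1/K$. Hence

$$\frac1K\sum_{\rm old}a_i^q\le\sum_{\rm young}a_i^q\left(g_0(z_i)+\frac1K\right).$$

With the density $g_1=\frac13\left(g_0+\frac2K\mathbf 1_{[0,K]}\right)$, this yields

$$\sum_ia_i^qg_1(z_i)\ge\frac1{3K}\sum_ia_i^q. \tag{9}$$

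Now let $a\neq0$ be any profile. Round its positive entries to $\hat a_i=2^{\lfloor\log_2a_i+\xi\rfloor-\xi}$, with $\xi$ uniform in $[0,1)$. By homogeneity, (9) holds for $\hat a$. Since $a/2\le\hat a\le a$, the new stretches are at least $z_i/2$. Moreover, $\mathbb E\hat a_i^q/a_i^q$ does not depend on $i$. Averaging over $\xi$ shows that the density $g(z)=\frac12g_1(z/2)$ makes the quotient in (3) at least $1/(6K)$. This contradicts $K\Gamma<1/8$.

**Combining the cases.** Positivity is an open condition, and the bottom and top profiles cover all $x$ outside a compact subinterval of $(0,\infty)$. So finitely many profiles suffice for all $x>0$. Rescale those other than the bottom one by powers of two, so that all the $P^a$ are polynomials and the top one has the largest degree, say $e$.

The vectors $(1-t)^eP^a(t/(1-t))$ extend continuously to $[0,1]$. At every $t$, including the endpoints, some nonnegative combination of them is positive. A partition of unity gives continuous nonnegative coefficient functions for which the combination is positive throughout $[0,1]$. Their Bernstein approximations of a sufficiently high common degree have the same property.

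Substituting $t=x/(1+x)$ and clearing denominators gives polynomials $V_a$ with nonnegative coefficients such that every entry of $\sum_aV_aP^a$ is positive on $(0,\infty)$.

By Pólya's theorem [12], a real polynomial positive on $(0,\infty)$ has nonnegative coefficients after multiplication by $(1+x)^N$, for all large $N$. Choose one $N$ for all $K$ entries. Give the profile $2^ka$ a weight equal to the coefficient of $x^k$ in $(1+x)^NV_a$, and normalize. This proves (8). ∎

The passage from pointwise positivity to nonnegative coefficients is in the spirit of Einsiedler, Mouat and Tuncel [6].

**Lemma 4.** *A random profile as in Lemma 3 yields a plan of rate $22/K$.*

*Proof.* Use the sojourn times $sa$, and place each task of level $2^j$ with length $2^{j+1}$. Fix a level that occurs, and write $\ell=2^j$, $O=O_j$ and $G=G_{j,K}\le O$.

Give each young task an independent uniform service position in $[\ell,2\ell]$. Give each old task position $s\ell$ with probability $(O+G)/(2O)$, and $s\ell+\ell$ otherwise, using an independent coin. Every position is at least the corresponding sojourn time. Each half of $[0,2\ell]$ receives mass $(O+G)/2$, uniformly spread. The service intensity is thus a constant $m\ge O/(2\ell)$.

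We bound the intensity of the injection positions in three parts.

*Old tasks.* The injection position is $-s\beta_i(a)$ or $\ell-s\beta_i(a)$, and $\beta_i(a)>(K-1)\ell\ge K\ell/2$. These tasks contribute at most $2O/(K\ell)$.

*Young tasks with $s\le1/K$.* Their mass is at most $G_{j,1}\le O/K$. Their independent service positions have density $1/\ell$, so they contribute at most $O/(K\ell)$.

*Other young tasks.* Given the profile and the level, the completion time $sc_i(a)$ is uniform on $(z_i\ell/2,z_i\ell]$. A point $t\ell$ is covered only by tasks with $t\le z_i<2t$, which requires $t>1/2$. By (8), the intensity of completion times there is at most

$$\frac2{t\ell}\cdot\frac{\lceil2t\rceil O}K\le\frac{8O}{K\ell}.$$

Subtracting these times from independent service positions preserves the bound.

The total is at most $11\,O/(K\ell)\le22m/K$. ∎

### 4.3 The Critical Rate of a Catalog

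**Theorem 1.** *For every finite catalog $F$, with unit processing times and no activation delays,*

$$\Gamma(F)\le r^*(F)\le352\,\Gamma(F).$$

*Proof.* The lower bound is Proposition 1. The upper bound is trivial if $\Gamma\ge1/352$. Otherwise, choose a power of two with $1/(16\Gamma)\le K<1/(8\Gamma)$. Lemmas 2–4 give $r^*\le22/K\le352\,\Gamma$. ∎

Definition 1 also makes sense for an infinite class of patterns. We can now say which classes tolerate a positive load.

**Theorem 2.** *For a finite catalog, put $\kappa=\inf_{1\le q\le\infty}\kappa_q$. Then*

$$\frac1{1+\kappa}\le r^*\le\frac{704}{\sqrt\kappa}.$$

*An infinite class has a positive critical rate if and only if (2) holds for all its patterns with one exponent $q\in[1,\infty]$ and one finite constant.*

*Proof.* The lower bound is Proposition 2. For the upper bound, assume $\kappa>1$, put $\varepsilon=\kappa^{-1/2}$, and fix $q$ and $g$ in (3).

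If $q\ge1$, take a nonzero profile with $\|\beta(a)\|_q\ge\kappa\|a\|_q$. If $q<1$, take the indicator vector of $X$ for a cut attaining $\rho\ge\kappa$. In both cases,

$$\sum_i(\varepsilon\beta_i(a))^q\ge\varepsilon^{-1}\sum_ia_i^q.$$

Consider the profile $a_i'=\max\{a_i,\varepsilon\beta_i(a)\}$. Tasks with $a_i'=a_i$ carry at most a fraction $\varepsilon$ of $\sum(a_i')^q$. The others have stretch at least $1/\varepsilon$, where $g\le\varepsilon$. Thus $\Gamma\le2\varepsilon$, and Theorem 1 applies.

In a given system every job has at most $nb$ tasks, so only finitely many patterns occur. The critical rate of a class is therefore the infimum over its finite subcatalogs. It is positive exactly when their values of $\kappa$ are bounded. For each pattern, $\kappa_q$ is continuous in $1/q\in[0,1]$. By compactness, a common bound for all finite subcatalogs is attained with a single exponent. ∎

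## 5 Job Structures and Their Critical Rates

### 5.1 Two-Stage Jobs

A pattern is *two-stage* if all its feasibility sets consist of initial tasks.

**Theorem 3.** *A catalog of two-stage patterns with leverage $\rho$ has*

$$r^*=\max\left\{\frac12,\ \frac2{1+\sqrt{1+4\rho}}\right\}.$$

*Proof.* The second term is the positive root of $\rho r^2=1-r$.

**Stability.** By (5), it suffices to treat $\rho r^2<1-r$. In the notation of Proposition 2, give every task $x=\beta$. Give initial tasks $y=\rho a$, and other tasks $y=0$. Feasibility times depend only on the sojourns of initial tasks, so $\kappa_1\le\rho$ gives the first hypothesis of Lemma 1.

The initial tasks of a busy period are injected during it. At time $S+t$, at most $rt+b$ of them are active. Together with (7), this gives

$$\sum_{\rm initial}a\le\int_0^\infty\bigl(\min\{rt,\ m-(1-r)t\}\bigr)_+dt+(b+1)w=\frac{rm^2}{2(1-r)}+(b+1)w.$$

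By (6), $\sum\beta\ge m^2/(2r)-O(w)$. Lemma 1 applies with $q=1$.

**Instability.** Let $r$ be the claimed value. Put $h=(1-r)/r\le1$ and $p=(1-r)/(\rho r^2)\le1$. Take a cut $(X,Y)$ attaining $\rho$. All tasks of $X$ are initial, since completing a non-initial one would shrink $X$ without changing $Y$.

We build a plan with the single length $1$. Draw $\theta$ uniformly in $[0,1]$, and independently choose a row of the following table.

| Probability | $v$ | $u$ | $u-v$ |
|---|---|---|---|
| $1-r$ | $1-r\theta$ | $1-r\theta$ | $0$ |
| $1-h$ | $1-\theta$ | $1-(1-h)\theta$ | $h\theta$ |
| $h(1-r)$ | $(1-r)(1-\theta)$ | $(1-r)(1+h\theta)$ | $h\theta$ |

The last two rows have total probability $r$. The three rows contribute to $v$ the densities $h$ on $[1-r,1]$, $1-h$ on $[0,1]$, and $h$ on $[0,1-r]$. Thus $v$ is uniform on $[0,1]$. They contribute to $u$ the densities $h$ on $[1-r,1]$, $1$ on $[h,1]$, and $1$ on $[1-r,h]$. Thus $u$ is uniform on $[1-r,1]$.

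Place every task of $X$ at position $u$, with sojourn $u-v$. These tasks give service intensity $|X|/r$ on $[1-r,1]$ and injection intensity $|X|$ on $[0,1]$.

In the last two rows, also place each task of $Y$ independently with probability $p$. Its service position is independent and uniform on $[0,1-r]$, and its sojourn equals that position. Its injection position is then $-h\theta$. These tasks have total mass $rp|Y|=h|X|$. They give service intensity $|X|/r$ on $[0,1-r]$ and injection intensity $|X|$ on $[-h,0]$.

All remaining tasks are unplaced. This is a plan of rate $r$, and Lemma 2 finishes the proof. ∎

For example, suppose that one final task needs any $k$ of $l$ initial tasks. Then $\rho=1/(l-k+1)$. A MapReduce job with one reducer has critical rate $(\sqrt5-1)/2$, whatever the number of mappers. The rate tends to $1$ as the redundancy $l-k$ grows.

### 5.2 Chains

**Theorem 4.** *Let $d\ge2$ and $\sigma=2\sin\frac{\pi}{4d-2}$. The catalog of chains with at most $d$ tasks satisfies*

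$$\frac{\sigma}{1+\sigma}\le r^*\le\sigma.$$

*In particular, $r^*=\frac{\pi}{2d}+O(d^{-2})$.*

*Proof.* An inequality of Fan, Taussky and Todd [7] states that real numbers $x_0=0,x_1,\dots,x_k$ satisfy

$$\sum_{i=1}^k(x_i-x_{i-1})^2\ge4\sin^2\!\left(\frac{\pi}{4k+2}\right)\sum_{i=1}^kx_i^2.$$

With $x_i=\beta_{i+1}$ and $k\le d-1$, it gives $\kappa_2\le1/\sigma$. Proposition 2 proves the lower bound.

For the upper bound, let $R$ be the distance to a fixed axis of a uniform point on the unit sphere in $\mathbb R^3$. By Archimedes' theorem, each coordinate of that point is uniform on $[-1,1]$. For an angle $\theta$ independent of $R$, we therefore have:

(a) if $\theta$ is uniform on $[0,\pi/2]$, then $R\cos\theta$ is uniform on $[0,1]$;

(b) if $\theta$ is uniform on $[-\pi/2,\pi/2]$, then $R\sin\theta$ is uniform on $[-1,1]$.

Put $\alpha=\pi/(2d-1)$ and $m=\pi/(2\alpha)=d-1/2$, so that $\sigma=2\sin(\alpha/2)$. With an independent uniform $\xi\in[0,1]$, let

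$$\theta_i=\left(i-\tfrac32+\xi\right)\alpha,\qquad c_i=\frac R\sigma\sin\left(\theta_i+\frac\alpha2\right)\qquad(1\le i\le d).$$

The angles have intensity $1/\alpha$ on $[-\alpha/2,\pi/2]$. The $c_i$ are the completion times of a chain with sojourns $a_1=c_1\ge0$ and $a_i=R\cos\theta_i\ge0$ for $i\ge2$. Place all tasks with length $w=1+1/(2m)$.

If $\theta_i\ge0$, set $u_i=R\cos\theta_i$. By (a), these positions have intensity $m$ on $[0,1]$. The injection position is

$$u_i-c_i=-\frac R\sigma\sin\left(\theta_i-\frac\alpha2\right)\le\frac12.$$

For $i=1$ it is nonnegative, so $u_1\ge a_1$, as required. The angles $\theta_i-\alpha/2$ have intensity at most $1/\alpha$ and lie in $[-\pi/2,\pi/2]$. By (b), these injection positions have intensity at most $\sigma m$.

There remains the first task when $\theta_1<0$, an event of probability $1/2$. Give it an independent uniform position in $[1,w]$, which supplies service intensity $m$ there. On this event $c_1\le1/2$, and (b) bounds the intensity of $c_1$ by $\sigma m$. Its injection position thus has intensity at most $\sigma m$ and lies in $[1/2,\infty)$.

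The two ranges of injection positions meet in at most one point. We have a plan of rate $\sigma$, and Lemma 2 gives $r^*\le\sigma$. ∎

These bounds hold in AQT itself. The stability bound transfers because AQT is a special case of AJQ [3]. For instability, regard the servers of copy $k$ at the end of Lemma 2 as parallel links from node $k$ to node $k+1$, modulo $d+1$. Every chain then follows a simple path.

To remove parallel links, number those of each copy by $j\in\mathbb Z_N$. Replace link $j$ by the links $(k,h)\to(k+1,h+j)$, $h\in\mathbb Z_N$, and each packet by its $N$ lifts. Each lifted link sees the same schedule as the original one. By Theorem 3, the exact AQT threshold for paths of at most two links is $(\sqrt5-1)/2$.

### 5.3 Mixing Patterns

Finally, we show that patterns cannot be certified one at a time. A *fork* has one initial task and some other tasks that depend only on it. An *OR-tree* is a complete binary tree whose leaves are initial and whose other tasks need either one of their two children.

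**Proposition 3.** *Let $k\ge2$. Consider a fork with $k^k$ non-initial tasks and an OR-tree of any height at least $k$. Each has critical rate at least $1/2$. The catalog containing both has critical rate $\Theta(1/k)$, with absolute implied constants.*

*Proof.* The fork has two layers, and $\kappa_k=k$. In the tree, $2\beta_i^q$ is at most the sum of $c_j^q$ over the children $j$ of $i$. Hence $2^{1/q}\|\beta\|_q\le\|\beta\|_q+\|a\|_q$, and

$$\kappa_q\le\frac1{2^{1/q}-1}\le\frac q{\ln2}.$$

Proposition 2 gives rate at least $1/2$ for the fork with $q=\infty$, and for the tree with $q=1$. With $q=k$, it gives at least $1/(2k)$ for the two together.

For the upper bound, fix $q$ and $g$ in (3). If $q\le k-1$, give the initial task of the fork sojourn $1$ and the others sojourn $1/k$. The initial task carries at most a fraction $1/k$ of $\sum a_i^q$, and the others have $g(z_i)\le1/k$.

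If $q>k-1$, take a subtree of height $k$ of the OR-tree. Give its root sojourn $8$, its other tasks sojourn $1$, and all remaining tasks $0$. Its root has $g(z_i)\le8/k$. The other tasks carry at most a fraction $2^{k+1}/8^{k-1}\le2/k$ of $\sum a_i^q$.

Thus $\Gamma\le10/k$, and Theorem 1 completes the proof. ∎

## 6 Future Work

We have not optimized the constant in Theorem 1, and we do not know whether $\Gamma$ can be approximated in polynomial time. The exact critical rate of chains remains open for $d\ge3$. It would also be interesting to know how close FIFO comes to the worst policy for a given catalog, and how the critical rate changes when redundant tasks may be cancelled.
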